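# The Price of Equivariance in Predicting Conditional Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional quantiles commute with nondecreasing transformations of the response. We ask how accurate an estimator with the same property can be. Such estimators are the instances of the Quanting reduction whose classifiers are always nested. For linear conditional quantiles on the unit ball of $\mathbb R^d$, with arbitrary feature distribution and arbitrary noise, we show that their minimax regret is $n^{-\min(1/2,\,2/d)}$ up to logarithmic factors. Equivariance is therefore compatible with the parametric exponent exactly when $d\le4$. We also give an equivariant estimator that competes with any VC class of classifiers on any distribution. Its exponent is $1/k$ for classes with dual shatter exponent $k\ge2$, and this is optimal.

## 1 Introduction

Quantile regression is the problem of estimating, from $n$ examples $(x_i,y_i)$, the $q$-quantile $f(x)$ of a response $y$ given features $x$. Unlike means, quantiles are *equivariant*: if $\varphi$ is nondecreasing, then $\varphi(f(x))$ is a $q$-quantile of $\varphi(y)$. There are several reasons to want the same from an estimate:

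1. Its predictions agree whether incomes are modeled in dollars or in log-dollars;
2. Capping the responses at some value, as surveys often do, changes no prediction below the cap;
3. Raising a training response never lowers a prediction (Lemma 1).

Nearest-neighbor quantiles are equivariant, while linear quantile regression is not. The Quanting reduction of Langford, Oliveira and Zadrozny [11] can be either. It trains a classifier $c_t$ on the labels $I(y_i\ge t)$ for every threshold $t$ and averages the answers. Its analysis allows the classifiers to contradict one another, so that $c_t(x)<c_{t'}(x)$ for some $t<t'$. Equivariance amounts to forbidding such contradictions.

This paper determines the statistical price of forbidding them. Up to logarithmic factors, the worst-case regrets under the quantile loss are as follows.

| Setting | Unrestricted | Equivariant |
|---|---|---|
| Linear quantile, $d\le4$ | $n^{-1/2}$ | $n^{-1/2}$ |
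| Linear quantile, $d\ge5$ | $n^{-1/2}$ | $n^{-2/d}$ |
| Any distribution, against a class of dual shatter exponent $k\ge2$ | $n^{-1/2}$ | $n^{-1/k}$ |

The middle column is standard. We prove both upper and lower bounds for the last column. The main work is in the upper bounds, which use two new base learners for Quanting. They need no density for the features, and no density, margin or symmetry condition on the noise.

## 2 Basic Details

Fix $q\in(0,1)$ and let $q_*=\min(q,1-q)$. Examples are drawn independently from a distribution $D$ on $X\times[0,1]$. A conditional $q$-quantile is a function $f$ with $D(y\le f(x)|x)\ge q$ and $D(y\ge f(x)|x)\ge1-q$. The quantile loss of $g:X\to[0,1]$ is

$$L(g)=E\big[q\,(y-g(x))_++(1-q)(g(x)-y)_+\big].$$

The importance-weighted loss of a binary classifier $c$ at threshold $t$ is

$$e_t(c)=E\big[q\,I(y\ge t)(1-c(x))+(1-q)I(y<t)\,c(x)\big].$$

Writing $m_t(x)=D(y\ge t|x)-(1-q)$, direct calculation gives

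$$L(g)=\int_0^1e_t\big(I(g\ge t)\big)\,dt,\qquad e_t(c)-e_t(h)=E\big[m_t(x)(h(x)-c(x))\big].\tag{1}$$

We make the usual measurability assumptions throughout.

### 2.1 Equivariance

Once the training features, the query $x$ and any random seed are fixed, an estimator is a map $Q:[0,1]^n\to[0,1]$ of the responses. Likewise, a base learner is a map $A:\{0,1\}^n\to\{0,1\}$ of the labels. The importance weights are determined by the labels, so we omit them. Quanting predicts

$$Q(y)=\int_0^1c_t\,dt,\qquad c_t=A\big(I(y_1\ge t),\dots,I(y_n\ge t)\big).$$

The next two definitions are required to hold for all features, queries and seeds.

**Definition 1** *(Equivariant estimator) $Q$ is* equivariant *if $Q(\varphi(y_1),\dots,\varphi(y_n))=\varphi(Q(y))$ for all $y$ and all continuous nondecreasing $\varphi:[0,1]\to[0,1]$.*

If $Q$ is continuous in $y$, it is enough to require this for strictly increasing $\varphi$, by taking limits.

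**Definition 2** *(Monotone learner) $A$ is* monotone *if $b\le b'$ coordinatewise implies $A(b)\le A(b')$. It is* unanimous *if $A(0,\dots,0)=0$ and $A(1,\dots,1)=1$.*

A learner is monotone exactly when $c_t$ is nonincreasing in $t$ on every data set; for the converse direction, take $y=(b+b')/2$. The following characterization is classical in other language [13, 20].

**Lemma 1** *An estimator is equivariant if and only if it is Quanting with a monotone unanimous learner. In that case $c_t=I(Q\ge t)$ for $t\in(0,1]$, and so $L(Q)=\int_0^1e_t(c_t)\,dt$.*

*Proof:* A monotone unanimous $A$ has the form $A(b)=\max_{G\in\mathcal G}\min_{i\in G}b_i$ for a nonempty family $\mathcal G$ of nonempty sets. Hence $Q(y)=\max_{G\in\mathcal G}\min_{i\in G}y_i$. This is equivariant and satisfies $c_t=I(Q\ge t)$.

Conversely, let $Q$ be equivariant. Taking $\varphi(z)=z^2$ shows that $Q$ maps $\{0,1\}^n$ to $\{0,1\}$. Call this restriction $A$. Constant maps $\varphi$ show that $A$ is unanimous. If $t$ differs from $y_1,\dots,y_n$ and $Q(y)$, some admissible $\varphi$ agrees with $I(\cdot\ge t)$ at all these points, so $c_t=I(Q(y)\ge t)$. Integrating shows that $Q$ is Quanting with $A$. Taking $y=(b+b')/2$ and thresholds on either side of $1/2$ shows that $A$ is monotone. ∎

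A monotone learner can be made unanimous by overriding its output on the two constant label vectors. This preserves monotonicity. Since $p^n(1-p)\le1/(n+1)$ for $p\in[0,1]$, it raises $E\,e_t(c_t)$ by at most $1/(n+1)$. We apply this override whenever we use the learners below in Quanting.

### 2.2 Two Settings

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. Let $\mathcal D_d$ be the set of distributions on $B\times[0,1]$ having a conditional $q$-quantile $f(x)=\psi(w\cdot x)$, where $|w|=1$ and $\psi:[-1,1]\to[0,1]$ is nondecreasing and 1-Lipschitz. This includes all affine $f:B\to[0,1]$ and their censored versions.

Extend $\psi$ to the real line with slope 1. For each $t\in[0,1]$, choose $\theta_t\in[-2,2]$ with $\psi(\theta_t)=t$, and put $\ell_t(x)=w\cdot x-\theta_t$. Then for $x\in B$,

$$f(x)-t\text{ lies between }0\text{ and }\ell_t(x),\qquad|\ell_t(x)|\le3.\tag{2}$$

Our upper bound uses only (2), so it also allows the unit vector $w$ to vary with $t$.

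In the second setting $D$ is arbitrary, and we compete with a class $H$ of binary classifiers. The benchmark is

$$L_H=\int_0^1\inf_{h\in H}e_t(h)\,dt.$$

By (1), $L_H\le L(g)$ for every $g$ whose upper level sets lie in $H$. We say that $H$ has *dual shatter exponent* $k$ if, for some constant $K$, any $m\ge1$ members of $H$ cut $X$ into at most $Km^k$ cells. Halfspaces in $\mathbb R^d$ have $k=d$, and every class of finite VC dimension has some finite $k$ [3].

Without equivariance, both settings are easy. Run Quanting with empirical risk minimization over a class of VC dimension $V$. The analysis of [11] and uniform convergence give $E\,L(Q)\le L_H+O(\sqrt{V/n})$. On $\mathcal D_d$, halfspaces then give regret $O(\sqrt{d/n})$.

## 3 Two Algorithms

Both learners encode a label $b_i$ by its signed weight $\xi_i=b_i-(1-q)$. At threshold $t$ we have $E[\xi_i|x_i]=m_t(x_i)$.

The idea of the first learner is easiest to see without noise. Predicting the class whose convex hull is nearer to $x$ is a monotone rule, but one noisy label can move a hull a long way. We therefore replace single examples by groups of examples whose total weight is statistically significant.

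---

**Algorithm 1** Hull (examples $(x_i,b_i)_{i\le n}$ with $x_i\in\mathbb R^d$, query $x$)

1. Let $\lambda=(d+2)\ln(n+1)$. For nonempty $G\subseteq\{1,\dots,n\}$, let $\kappa(G)$ be the least $j\ge1$ such that $G=\{i:x_i\in T\}$ for an intersection $T$ of $j$ open or closed halfspaces. Put $\kappa(G)=\infty$ if there is none.
2. Let $\tau(G)=\sqrt{\lambda\,\kappa(G)|G|}$. Call $G$ *positive* if $\sum_{i\in G}\xi_i>\tau(G)$, and *negative* if $\sum_{i\in G}\xi_i<-\tau(G)$.
3. With the convention $\min\emptyset=\infty$, let
$$\Delta^+(x)=\max_{|u|=1}\ \min_{G\text{ positive}}\ \max_{i\in G}\ u\cdot(x-x_i).$$
Define $\Delta^-(x)$ in the same way from the negative groups.
4. Return $I(\Delta^+(x)<\Delta^-(x))$.

---

Raising a label can only create positive groups and destroy negative ones. So $\Delta^+$ cannot increase, $\Delta^-$ cannot decrease, and Hull is monotone.

The second learner uses matchings with low crossing number ([4]; for this form see [14, Section 5.4]).

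**Fact 1** *Let $H$ have dual shatter exponent $k>1$ with constant $K$. Every list of $M$ points, $M$ even, has a perfect matching in which each $h\in H$ separates at most $C_{K,k}M^{1-1/k}$ pairs.*

---

**Algorithm 2** Tree (class $H$, examples $(x_i,b_i)_{i\le n}$, query $x$)

1. Let $N$ be the largest power of 2 with $N\le n+1$. List the query and the first $N-1$ training points in random order. These are the leaves, at level 0, and each represents itself.
2. Match the representatives of the nodes at the current level by Fact 1. Give each pair a parent at the next level, which inherits the representative of its first child. Repeat until one root remains.
3. Make each training leaf *active* independently with probability $1/2$. The query is inactive.
4. For a node $v$ at level $j$, let $a_v=\min(2^j,3\sqrt{2^j\ln N})$. Among binary labelings $c$ of all nodes, find the coordinatewise largest maximizer of
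$$\Phi_b(c)=\sum_{i\text{ active}}\xi_ic_i-R(c),\qquad R(c)=\sum_{v\ne\text{root}}a_v\,|c_v-c_{\text{parent}(v)}|.$$
5. Return its value at the query leaf.

---

To see that Tree is well defined and monotone, let $b\le b'$, and let $c,c'$ maximize $\Phi_b,\Phi_{b'}$. Since $R$ is submodular,

$$\Phi_{b'}(c\vee c')-\Phi_{b'}(c')\ \ge\ \Phi_b(c\vee c')-\Phi_b(c')\ \ge\ \Phi_b(c)-\Phi_b(c\wedge c')\ \ge\ 0.$$

So $c\vee c'$ maximizes $\Phi_{b'}$. For $b=b'$ this shows that a largest maximizer exists. In general it shows that the largest maximizer is nondecreasing in $b$.

Raising $q$ also raises every $\xi_i$. Hence, for either learner, the estimates of different quantiles never cross.

## 4 Analysis

### 4.1 Linear Quantiles

Below, $C_d$ denotes constants depending only on $d$, and $c_0>0$ denotes absolute constants.

**Theorem 1** *(Minimax rate) Let $d\ge2$, $n\ge2$ and $\alpha=\min(1/2,2/d)$.*

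*(a) Quanting with Hull is equivariant, and for every $D\in\mathcal D_d$,*
$$E\,L(Q)-L(f)\le C_d\,(\ln n/n)^{\alpha},$$
*with one further factor of $\ln n$ when $d=4$.*

*(b) For every equivariant estimator there is a $D\in\mathcal D_d$ with affine $f$ such that*
$$E\,L(Q)-L(f)\ge c_0\,q_*\,d^{-1/2}\,n^{-\alpha}.$$

For the upper bound, we cover the mistakes at distance about $s$ from the true boundary by polyhedra that contain no significant group. The exponent comes from their total complexity, which we control by a theorem of Arya, Arya, da Fonseca and Mount [2, Theorem 1.1].

**Fact 2** *For each $r\ge1$ there are $C,\epsilon_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$, every convex body of unit diameter in $\mathbb R^r$ is within Hausdorff distance $\epsilon$ of a convex polytope having at most $C\epsilon^{-(r-1)/2}$ faces of all dimensions.*

The mistakes lie in a thin slab, so we can apply this with $r=d-1$.

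**Lemma 2** *(Covering) Let $\sigma$ be a function on the unit sphere that is continuous or identically $-\infty$. Put*
$$U_u=\{z:u\cdot z>\sigma(u)\},\qquad g(z)=\max_{|u|=1}\,(u\cdot z-\sigma(u)).$$
*Let $\ell$ be affine with unit gradient, let $0<s\le3$, and let $x_1,\dots,x_N\in B$. Then there are sets $T_1,\dots,T_M\subseteq\{s<\ell\le2s\}$, with $T_a$ an intersection of $j_a$ halfspaces, such that:*

1. *each $T_a\cap B$ lies in some $U_u$;*
2. *each $x_i$ lies in at most one $T_a$, and it lies in one if $s<\ell(x_i)\le2s$ and $g(x_i)\ge s$;*
3. *$\sum_aj_a\le C_d\,s^{-(d-2)/2}$.*

*Proof:* The function $g$ is convex and 1-Lipschitz, or identically $+\infty$. Split $\{s<\ell\le2s\}$ into four half-open slabs of width $s/4$. It suffices to treat one of them, $\Sigma$. Let $\Pi$ be its middle hyperplane, and write $\bar x$ for the orthogonal projection of $x$ onto $\Pi$. Then $|x-\bar x|\le s/8$ on the closure of $\Sigma$. Consider the compact convex set

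$$K_0=\{\bar x:x\in B,\ g(\bar x)\le s/4\}.$$

We first construct polyhedral *cells*. If $K_0$ is empty, the only cell is $\Sigma$. Otherwise, the closed $s/4$-neighborhood of $K_0$ in $\Pi$ is a convex body of diameter less than 4. By Fact 2 and scaling, it is within distance $s/8$ of a polytope $P\subset\Pi$ with at most $C_ds^{-(d-2)/2}$ faces. Comparing support functions shows that $K_0$ lies in the relative interior of $P$, and that $P$ lies within $3s/8$ of $K_0$. In particular, $g\le5s/8$ on $P$.

Choose a point $o$ in the relative interior of $P$. Each facet $F$ of $P$ gives a cell, consisting of those $x\in\Sigma$ for which $\bar x$ lies in the cone over $F$ with apex $o$ and strictly beyond $F$. The cells cover exactly the $x\in\Sigma$ with $\bar x\notin P$. This includes every $x\in\Sigma$ with $g(x)\ge s$, because then $g(\bar x)\ge7s/8$.

A point $x_i$ can lie in two cells only if $o$ is in the affine hull of $\bar x_i$ and a ridge of $P$. These are finitely many proper affine subspaces of $\Pi$, and we choose $o$ outside them. The cell of $F$ is defined by three halfspaces, plus one for each ridge of $P$ in $F$. Each ridge is in two facets, so the cells use at most $C_ds^{-(d-2)/2}$ halfspaces in total.

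Now let $W$ be a cell, in either case. For $x\in\operatorname{cl}(W)\cap B$ we have $\bar x\notin K_0$, so $g(x)>s/4-s/8>0$. Thus the compact convex sets $(\operatorname{cl}(W)\cap B)\setminus U_u$ have empty intersection. By Helly's theorem, $W\cap B$ is covered by $d+1$ halfspaces $U_{u_1},\dots,U_{u_{d+1}}$. Replace $W$ by the sets

$$(W\cap U_{u_l})\setminus(U_{u_1}\cup\dots\cup U_{u_{l-1}}),\qquad l=1,\dots,d+1.$$

Each uses at most $d+1$ further halfspaces. These sets have all three properties. ∎

We now bound the regret at a single threshold. Let $\pi_t(s)=D(|f(x)-t|\le s)$, and let $N=n+1$ for the rest of this subsection.

**Lemma 3** *(Regret of Hull) Let $D\in\mathcal D_d$, $\pi_t(0)=0$, $h_t=I(f\ge t)$ and $0<\epsilon\le1$. The classifier $c_t$ returned by Hull satisfies*

$$E\,e_t(c_t)-e_t(h_t)\le\frac1N+\pi_t(\epsilon)+C_d\sum_s\sqrt{\frac{\lambda\,s^{-(d-2)/2}\,\pi_t(2s)}N},$$

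*where $s$ ranges over $\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,3]$.*

*Proof:* Draw $N$ examples, and write $\ell=\ell_t$ and $m_i=m_t(x_i)$. Almost surely $f(x_i)\ne t$, so by (2) the sign of $\ell(x_i)$ is that of $f(x_i)-t$. By the definition of a quantile, $m_i\ge0$ when $\ell(x_i)>0$, and $m_i\le0$ when $\ell(x_i)<0$.

Let *run $i$* be Hull trained without example $i$ and queried at $x_i$. Call $i$ a *mistake* if the answer differs from $h_t(x_i)$. By (1) and exchangeability,

$$E\,e_t(c_t)-e_t(h_t)=\frac1N\,E\sum_{i\text{ mistake}}|m_i|.\tag{3}$$

Condition on the features. By Sauer's lemma, each run has at most $N^{(d+1)j}$ groups with $\kappa(G)=j$. By Hoeffding's inequality, each such group violates

$$\Big|\sum_{l\in G}(\xi_l-m_l)\Big|\le\tau(G)\tag{4}$$

with probability at most $2e^{-2\lambda j}$. So (4) holds for all groups in all runs, except with probability at most $2N\sum_{j\ge1}N^{-(d+3)j}\le1/N$. The exceptional event contributes at most $1/N$ to (3). Assume from now on that (4) holds.

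Every negative group then has $\sum_{l\in G}m_l<0$, so it contains a point with $\ell<0$. Taking $u=\nabla\ell$ gives, in every run,

$$\Delta^-(x)\ge\ell(x).\tag{5}$$

Call $G\subseteq\{1,\dots,N\}$ *heavy* if, for some $j\ge1$, it is cut out by $j$ halfspaces and $\sum_{l\in G}m_l>3\sqrt{\lambda j|G|}$. Since $|m_l|\le1$ and $\lambda\ge1$, a heavy group has at least two elements. In run $i$, the group $G'=G\setminus\{i\}$ has $\tau(G')\le\sqrt{\lambda j|G|}$. By (4),

$$\sum_{l\in G'}\xi_l>3\sqrt{\lambda j|G|}-1-\tau(G')\ge\tau(G'),$$

so $G'$ is positive. Define

$$\sigma(u)=\max_{G\text{ heavy}}\ \min_{l\in G}\ u\cdot x_l,$$

with $\max\emptyset=-\infty$, and let $g$ and $U_u$ be as in Lemma 2. It follows that $\Delta^+\le g$ in every run. Also, no $U_u$ contains all the points of a heavy group.

Consider a mistake $i$ with $s<\ell(x_i)\le2s$. Run $i$ answered 0, so by (5),

$$g(x_i)\ge\Delta^+(x_i)\ge\Delta^-(x_i)>s.$$

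The sets $T_a$ of Lemma 2 therefore cover these mistakes. The groups $G_a=\{l:x_l\in T_a\}$ are disjoint, none is heavy, and $m_l\ge0$ on all of them. Let $N_s$ be the number of points with $s<\ell\le2s$. By Cauchy–Schwarz, these mistakes have total weight at most

$$\sum_a3\sqrt{\lambda j_a|G_a|}\le C_d\sqrt{\lambda\,s^{-(d-2)/2}N_s}.$$

By (2), $E\,N_s\le N\pi_t(2s)$.

A mistake with $\ell(x_i)<0$ has $\Delta^-(x_i)>\Delta^+(x_i)$, and the same argument applies with all signs reversed. Points with $|\ell(x_i)|\le\epsilon$ contribute at most $\pi_t(\epsilon)$ to (3), again by (2). Summing over $s$ and applying Jensen's inequality proves the lemma. ∎

*Proof of Theorem 1(a):* Equivariance follows from Lemma 1. We have $\pi_t(0)=0$ for all but countably many $t$, and $\int_0^1\pi_t(s)\,dt\le2s$. Integrate Lemma 3 over $t$, use Jensen's inequality, and add the cost of the unanimity override:

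$$E\,L(Q)-L(f)\le\frac2N+2\epsilon+C_d\sqrt{\frac\lambda N}\sum_ss^{1-d/4}.$$

The claim is trivial if $\lambda>N$. Otherwise take $\epsilon=(\lambda/N)^\alpha$. The sum is bounded for $d\le3$, and it is $O(\ln n)$ for $d=4$. For $d\ge5$ it is $O(\epsilon^{1-d/4})$, while $\sqrt{\lambda/N}=\epsilon^{d/4}$. ∎

For the lower bound, we pair up halfspaces that are ordered one way on the sample and the other way at the query.

*Proof of Theorem 1(b):* First let $d\ge4$. Take $x$ uniform on the unit sphere and

$$y=f(x)=\tfrac12+\tfrac14(w\cdot x+\beta).$$

Draw $w$ uniformly from the sphere and, independently, $\beta$ uniformly from $[-1,1]$. Here $L(f)=0$. By Lemma 1, the estimator is Quanting with a monotone learner, and its average regret is at least

$$q_*\int_{3/8}^{5/8}\Pr\big(c_t(x)\ne I(f(x)\ge t)\big)\,dt.\tag{6}$$

Fix $t$ in this range. The labels are given by $h(z)=I(w\cdot z\ge\theta)$, where $\theta=4t-2-\beta$ has density $1/2$ on $[-1/2,1/2]$. Fix also the query $x$. Put $p=w\cdot x$ and $\epsilon=n^{-2/d}/4$, and let

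$$\Omega=\{(w,\theta):0<p\le1/2,\ (1-\epsilon)p<\theta<p\}.$$

The reflection $(w,\theta)\mapsto(w-2px,-\theta)$ carries $\Omega$ to a disjoint set and preserves the prior measure on it. For $(w,\theta)\in\Omega$, let $h'$ be the reflected halfspace. Then $h(x)=1$ and $h'(x)=0$.

Write $w=px+\sqrt{1-p^2}\,e$ with $e$ a unit vector orthogonal to $x$. For $z$ on the sphere, let $z_1=z\cdot x$ and $z_2=z\cdot e$. If $h(z)=1$ and $h'(z)=0$, then

$$pz_1-\sqrt{1-p^2}\,|z_2|\ge\theta>(1-\epsilon)p.$$

This forces $z_1>1-\epsilon$ and $|z_2|\le\epsilon$. For uniform $z$, the pair $(z_1,z_2)$ has density $\frac{d-2}{2\pi}(1-z_1^2-z_2^2)^{(d-4)/2}$ on the unit disk. Hence

$$\Pr_z\big(h(z)>h'(z)\big)\le2\epsilon^2\cdot\frac d{2\pi}(2\epsilon)^{(d-4)/2}=\frac{d\,2^{-d/2}}{4\pi n}\le\frac1{2n}.$$

So with probability at least $1/2$ we have $h\le h'$ on all training points. In that case the monotone learner, run with the same seed, errs at $x$ for at least one of the two targets. The probability in (6) is therefore at least

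$$\tfrac12\Pr(\Omega)=\frac\epsilon4\,E\big[p\,I(0<p\le1/2)\big]\ge\frac{c_0\,\epsilon}{\sqrt d},$$

because the density of $p$ is at least a constant times $\sqrt d$ on $[0,d^{-1/2}]$. Some $(w,\beta)$ has regret at least the average, which proves the claim.

For $d\le3$ we use the usual two-point bound. Let $x=0$, and let $y$ be Bernoulli with mean $1-q\pm\delta$, where $\delta=q_*/(4\sqrt n)$. Then $f$ is 1 or 0, and the regret is $\delta E|Q-f|$. The Kullback–Leibler divergence between the two sample distributions is at most $16n\delta^2/q_*\le1/2$, so their total variation distance is at most $1/2$. One of the two regrets is thus at least $\delta/4$. ∎

### 4.2 Arbitrary Classes and Distributions

Hull relies on the model being correct. We now drop that assumption.

**Theorem 2** *(Agnostic rate) Let $n\ge2$.*

*(a) Let $H$ have dual shatter exponent $k\ge2$ with constant $K$. Quanting with Tree is equivariant, and for every $D$,*
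$$E\,L(Q)-L_H\le C_{K,k}\,(\ln n/n)^{1/k},$$
*with one further factor of $\ln n$ when $k=2$.*

*(b) For each integer $k\ge2$ there is a class $H$ of dual shatter exponent $k$, not depending on $n$, such that every equivariant estimator has $E\,L(Q)-L_H\ge q_*n^{-1/k}/12$ for some $D$.*

*Proof of (a):* Equivariance follows from Lemma 1. Fix $t$ and $h\in H$. Draw $N$ examples and build the tree on their features. Let $r_1,\dots,r_N$ be independent fair bits marking the active leaves, and let $c$ be the labeling from step 4. Conditioned on $r_i=0$, this is a run of Tree with the query in position $i$. Label each node by the value of $h$ at its representative, and call this labeling $h$ too. By (1),

$$E\,e_t(c_t)-e_t(h)=\frac2N\,E\sum_i(1-r_i)\,\xi_i\,(h_i-c_i).\tag{7}$$

Let $\zeta_i=(1-2r_i)\xi_i$, and let $Z_v$ be the sum of $\zeta_i$ over the leaves below $v$. At level $j$ we always have $|Z_v|\le2^j$. Given the data, the signs $1-2r_i$ are independent and uniform. Hoeffding's inequality and a union bound therefore give $|Z_v|\le a_v$ for all $v$, except with probability at most $4N^{-7/2}$.

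Every labeling $c'$ satisfies

$$\sum_i\zeta_ic'_i=Z_{\rm root}\,c'_{\rm root}+\sum_{v\ne{\rm root}}Z_v\,(c'_v-c'_{{\rm parent}(v)}).$$

Outside the exceptional event, this gives

$$\sum_i\zeta_i(h_i-c_i)\le|Z_{\rm root}|+R(h)+R(c).$$

On the other hand, the optimality of $c$ gives

$$\sum_ir_i\xi_i(h_i-c_i)\le R(h)-R(c).$$

Adding these bounds the sum in (7) by $|Z_{\rm root}|+2R(h)$. We have $E|Z_{\rm root}|\le\sqrt N$. A node disagrees with its parent under $h$ only if $h$ separates its representative from that of its sibling. So Fact 1 gives

$$\frac{R(h)}N\le C_{K,k}\,N^{-1/k}\sum_{0\le j<\log_2N}\min\Big(2^{j/k},\ 3\sqrt{\ln N}\;2^{j(1/k-1/2)}\Big).$$

For $k>2$, split the sum at $2^j=\ln N$. Both parts are geometric series of order $(\ln N)^{1/k}$. For $k=2$ the sum is $O((\ln N)^{3/2})$.

These bounds do not depend on $h$ or $t$, and $N>n/2$. Take the infimum over $h$, add the cost of the override, and integrate over $t$ using Lemma 1. ∎

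*Proof of (b):* Let $X$ be the disjoint union, over primes $p$, of the sets $X_p=\mathbb F_p^{k-1}\times\mathbb F_p$. Let $H$ consist of the graphs $\{(z,P(z))\}\subset X_p$ of polynomials $P$ of degree at most $k-1$, together with their complements.

Over any field, $m$ polynomials of degree at most $k-1$ in $k$ variables have at most $\binom{m(k-1)+k}k$ zero patterns [16]. So $m_p\ge1$ graphs cut $X_p$ into $O_k(m_p^k)$ cells. Summing over $p$ shows that $H$ has dual shatter exponent $k$.

Choose a prime $p$ between $(2n)^{1/k}$ and $2(2n)^{1/k}$. Let the features be uniform on $X_p$, and draw $P$ uniformly. By a fair coin, let the response be the indicator of the graph of $P$ or of its complement. Then $L_H=0$. All thresholds in $(0,1]$ give the same classification problem, so by Lemma 1 the regret is at least $q_*$ times the error of a monotone learner.

Identify $\mathbb F_p^{k-1}$ with the field of $p^{k-1}$ elements, and let $\nu$ be its norm over $\mathbb F_p$. This is a polynomial of degree $k-1$ in the coordinates that vanishes only at 0. Fix the query $x=(z_0,a)$. The map $P\mapsto P'=P+\nu(\cdot-z_0)$ permutes the polynomials with $P(z_0)=a$, which form a fraction $1/p$ of all polynomials.

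For such $P$, the graphs of $P$ and $P'$ meet only at $x$. Let $h$ be the graph of $P$, and let $h'$ be the complement of the graph of $P'$. Then $h\le h'$ everywhere except at $x$, where $h(x)=1$ and $h'(x)=0$. The sample misses $x$ with probability at least $1-n/p^k\ge1/2$. In that case the learner errs at $x$ for at least one of $h$ and $h'$. Its average error is thus at least $1/(4p)\ge n^{-1/k}/12$. ∎

## 5 Related Work

The equivariance of population quantiles is a standard argument for using them [9], and it underlies censored quantile regression [15]. To our knowledge, minimax rates for quantile regression under Definition 1 have not been published.

The familiar equivariant estimators are local sample quantiles [17] and isotonic quantile regression. On $\mathcal D_d$, the usual bias–variance calculation for histogram quantiles gives the exponent $1/(d+2)$. Theorem 1 replaces it by the optimal $\min(1/2,2/d)$. Rearrangement [5] sorts an estimated quantile or distribution curve after it has been fitted, much as the averaging step of Quanting [11] does. This does not make the estimator equivariant.

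The correspondence in Lemma 1 is the threshold decomposition of stack filters [20]. It also appears in the theory of order-invariant aggregation [13]. The exponent $2/d$ is reminiscent of the second-order saturation of positive linear operators [10], although our estimators are nonlinear. Learning with monotone adversaries [12] is a different notion, in which an adversary adds correctly labeled examples.

Hull combines three known ideas: classification by the nearest convex hull [19], simultaneous tests over regions of many sizes [8], and max–min formulas such as those of isotonic regression [7]. Tree uses repeated low-crossing matchings, as in the construction of $\epsilon$-approximations [14], together with a total variation penalty. Such penalties are known to give contrast-invariant image filters [6], and our monotonicity argument for Tree is that of Topkis [18]. Field norms have previously been used to show that discrepancy bounds in terms of the dual shatter function are tight [1].

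## 6 Conclusion

We have determined the minimax exponent of equivariant quantile regression for linear models, and the best exponent in terms of the dual shatter function for general classes. From dimension five onward, Quanting can reach the parametric rate only if its classifiers are allowed to contradict one another. In lower dimensions, nested classifiers lose at most logarithmic factors, whatever the noise.

Three questions remain. Our bounds differ by logarithmic factors. We have no efficient implementation of Hull, whereas Tree needs only dynamic programming once its matchings are known. Finally, when the linear model may be misspecified and $d\ge4$, our theorems place the optimal exponent between $1/d$ and $2/d$.
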